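# The Price of Sample Abundance: Optimal Preconditioners and Lower Bounds for Kaczmarz Methods on Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit sensing reduces signal recovery to a tall system of $m$ linear inequalities in $n$ unknowns. It has been proposed to precondition such systems so that Kaczmarz iterations contract at the rate $1-1/n$, however large $m$ is. We determine what a fixed preconditioner can achieve in the worst case.

Every feasible system has a change of variables, depending on both the matrix and the right-hand side, under which the Hoffman constant of the normalized rows is at most $\sqrt n$. This value is exact, and it improves the bound $n$ given by John's theorem. In the resulting norm, projection onto $\gamma$ uniformly sampled inequalities contracts at the rate $1-\gamma/(mn)$.

Conversely, for $n\ge2$, $m\ge3n$ and $\gamma\le m/4$, we construct a polytope on which halving the distance from a worst-case start takes $\Omega(mn/\gamma)$ projections. This holds for every preconditioner, every fixed sampling law without positively correlated rows, and all relaxation parameters bounded away from $2$. For single-row methods without overrelaxation, with $n\ge4$ and $m\ge130n$, a second polytope keeps the slow rate forever under any fixed sampling law. Both examples are one-bit polyhedra with designed, rather than random, thresholds.

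## I. Introduction

This paper concerns the linear feasibility problem

$$
\text{find}\quad x\in\mathcal P=\{x\in\mathbb R^n\mid Cx\succeq b\},\tag{1}
$$

where $C\in\mathbb R^{m\times n}$ has nonzero rows $c_j$ and $\mathcal P$ is nonempty. Our interest in (1) has two sources:

- In *one-bit sensing*, each comparison of a linear measurement with a threshold yields one inequality. Comparisons are cheap, so $m$ can be very large. Eamaz, Yeganegi, Needell and Soltanalian [1] call this regime sample abundance, and call $\mathcal P$ the one-bit polyhedron.
- *Row-action solvers*, such as the randomized Kaczmarz algorithm (RKA) and the sampling Kaczmarz–Motzkin method (SKM), read only a few rows per step. They are natural candidates for such systems.

To accelerate these solvers, [1] substitutes $x=Mz$, with $M$ obtained from a QR factorization of $C$ or of a sketch of $C$. The resulting method is called PrSKM. Theorem 1 of [1] identifies $\sqrt n$ as the smallest possible scaled condition number. From this, [1] infers the contraction factors $1-1/n$ and $1-1/(3n)$ for the two versions of PrSKM.

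For equations, these factors follow from [2]. For inequalities, the relevant quantity is the Hoffman constant, which the singular values of $C$ do not control. We ask what the best preconditioner can achieve for inequalities.

### A. Prior Art

Leventhal and Lewis [3] showed that RKA on (1), with unit rows, contracts the expected squared distance to $\mathcal P$ by $1-1/(mH^2)$. Here $H$ is Hoffman's constant [4]. De Loera, Haddock and Needell [5] extended this bound to SKM. Dual descriptions of $H$ are developed in [6].

The closest earlier work is Goffin's. The relaxation method, which projects onto the most violated inequality, is not polynomial in general [7], but it becomes polynomial after a suitable fixed change of variables [8]. The underlying estimate bounds the distance to a polytope by the largest violation times the ratio of the radii of concentric outer and inner balls. John's theorem [9] makes this ratio at most $n$. It follows that $H\le n$ in John's position, and that $O(mn^2/\gamma)$ steps of SKM with sample size $\gamma$ halve the distance.

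In the other direction, a point just outside a rarely sampled facet needs $\Omega(m/\gamma)$ steps. These two bounds differ by a factor $n^2$, and we know of no earlier result that narrows the gap.

Preconditioners for other condition measures appear in [10] and [11] for homogeneous systems, and in [12, Sec. 8.3] for a measure that depends only on the matrix. Our preconditioner comes from a semidefinite relaxation of the Löwner ellipsoid problem. Relaxations of this kind were studied for their volume by Mittal and Hanasusanto [13]. We use the standard device of multiplying pairs of constraints [14], and the optimality argument of Kiefer and Wolfowitz [15].

### B. Motivations and Contributions of the Paper

The computational case for sample abundance depends on how the cost of solving (1) grows with $m$. Our results give the worst-case answer for projection methods with a fixed preconditioner and a fixed sampling law.

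**1) The optimal Hoffman constant.** Every feasible system can be preconditioned so that $H\le\sqrt n$, and a simplex allows nothing smaller (Theorem 1). This is the counterpart of [1, Theorem 1] for inequalities. The inscribed John ellipsoid can miss the optimum by a factor of order $\sqrt n$ (Proposition 1).

**2) Improved rates.** With this preconditioner, RKA contracts at the rate $1-1/(mn)$. Projection onto $\gamma$ uniformly sampled inequalities halves the distance in $O(mn/\gamma)$ steps, and so does SKM when $\gamma\le m/n$ (Theorem 2).

**3) Matching lower bounds.** For $n\ge2$, $m\ge3n$ and $\gamma\le m/4$, one polytope forces $\Omega(mn/\gamma)$ steps for every preconditioner. The bound assumes negatively correlated sampling and relaxation bounded away from $2$ (Theorem 3). In this class of methods, $\Theta(n)$ passes over the data are therefore necessary and sufficient to halve the distance.

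**4) Persistence of the slow rate.** For single-row methods without overrelaxation, with $n\ge4$ and $m\ge130n$, the lower bound holds at every iteration and for any fixed sampling law (Theorem 4). In particular, the PrSKM rates stated in [1] do not hold for general systems.

### C. Organization and Notations

Section II defines the methods. Section III constructs the preconditioner, and Section IV derives its rates. Section V gives the lower bounds, and Section VI discusses their scope. The longer proofs are in the appendices.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $[m]=\{1,\dots,m\}$ and $(t)^+=\max\{t,0\}$. The symbol $\succeq$ compares vectors entrywise. The orthogonal projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$. A constraint is *active* at a point if it holds there with equality.

## II. Preconditioned Projection Methods

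### A. The Preconditioned System

A *preconditioner* is an invertible matrix $M\in\mathbb R^{n\times n}$. In the variable $z=M^{-1}x$, the unit normals and normalized slacks are

$$
a_j=\frac{M^\top c_j}{\|M^\top c_j\|},\qquad s_j(z)=\langle a_j,z\rangle-\frac{b_j}{\|M^\top c_j\|}.
$$

Let $\mathcal Q=M^{-1}\mathcal P$. Let $D(z)$ be the Euclidean distance from $z$ to $\mathcal Q$, and let $r_j(z)=(-s_j(z))^+$ be the violations. The Hoffman constant is

$$
H(M)=\sup_{z\notin\mathcal Q}\frac{D(z)}{\|r(z)\|}.
$$

### B. Sampled Projection Methods

For $T\subseteq[m]$, put $\mathcal Q_T=\{z\mid s_j(z)\ge0\text{ for all }j\in T\}$.

**Definition 1.** A *sampled projection method with budget $\gamma$* fixes a preconditioner and the law of a random set $T\subseteq[m]$ with $\mathbb E|T|\le\gamma$. At step $i$, it draws an independent copy $T_i$, chooses a closed convex set $\mathcal S_i\supseteq\mathcal Q_{T_i}$ and a parameter $\lambda_i\in[0,2)$, and sets

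$$
v_i=\Pi_{\mathcal S_i}(z_i)-z_i,\qquad z_{i+1}=z_i+\lambda_iv_i.
$$

The choices of $\mathcal S_i$ and $\lambda_i$ may depend on the whole system and on the past. The method is *single-row* if each $\mathcal S_i$ is one of the sampled half-spaces or all of $\mathbb R^n$.

RKA, SKM and both versions of PrSKM are single-row methods, under any scaling of the rows. Definition 1 also allows projection onto $\mathcal Q_{T_i}$ itself, or onto any nonnegative combination of the sampled inequalities.

For every $y\in\mathcal S_i$, the projection property gives

$$
\langle v_i,y-z_i\rangle\ge\|v_i\|^2,\qquad
\|z_{i+1}-y\|^2\le\|z_i-y\|^2-\lambda_i(2-\lambda_i)\|v_i\|^2.\tag{2}
$$

**Definition 2.** The sampling law is *negatively correlated* if, for all $j\ne j'$,

$$
\Pr(j\in T,\ j'\in T)\le\Pr(j\in T)\Pr(j'\in T).
$$

Examples are a single draw from any distribution, $\gamma$ independent draws from any distribution, and a uniformly random subset of size $\gamma$.

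## III. Optimal Preconditioning of Linear Inequalities

### A. A Log-Determinant Program

Suppose first that $\mathcal P$ is bounded and has nonempty interior. Put $g_j=(-b_j,c_j)\in\mathbb R^{n+1}$, with coordinates indexed from $0$, and consider the convex program

$$
\underset{Y\text{ positive definite}}{\text{maximize}}\ \ \log\det Y\quad\text{subject to}\quad Y_{00}=1,\qquad g_j^\top Yg_k\ge0\quad(j,k\in[m]).\tag{3}
$$

Write a maximizer as

$$
Y=\begin{bmatrix}1&\bar x^\top\\ \bar x&\Sigma+\bar x\bar x^\top\end{bmatrix}.
$$

The constraints imitate the second moments of a distribution on $\mathcal P$, for which a product of two slacks has nonnegative mean.

**Lemma 1.** *Let $\mathcal P$ be bounded with nonempty interior. Then (3) has a maximizer, and $M=\Sigma^{1/2}$ has the following property. If $\mu\succeq0$ is supported on constraints that are active at a common point of $\mathcal Q$, then*

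$$
\|\mu\|\le\sqrt n\,\Big\|\sum_j\mu_ja_j\Big\|.
$$

Appendix A contains the proof. Relaxing and truncating the system removes both assumptions on $\mathcal P$.

**Lemma 2.** *Every feasible system (1) has a preconditioner with the following property. For each $z\notin\mathcal Q$, there is a vector $\mu\succeq0$ with at most $n$ nonzero entries such that*

$$
\Big\|\sum_j\mu_ja_j\Big\|=1,\qquad\|\mu\|^2\le n,\qquad-\sum_j\mu_js_j(z)=D(z).\tag{4}
$$

Appendix B contains the proof.

### B. The Exact Worst-Case Hoffman Constant

**Theorem 1 (Optimal Hoffman Constant).** *Every feasible system (1) has a preconditioner with $H(M)\le\sqrt n$. If (1) consists of the $n+1$ facet inequalities of a simplex, then $H(M)\ge\sqrt n$ for every preconditioner.*

*Proof.* By (4), $D(z)\le\sum_j\mu_jr_j(z)\le\sqrt n\,\|r(z)\|$. This proves the first claim.

For the second, we use a standard dual bound (compare [6]). Suppose that the constraints active at $p\in\mathcal Q$ have linearly independent normals, and let $\mu\succeq0$ be nonzero and supported on them. Choose $y$ with $\langle a_j,y\rangle=\mu_j$ for all active $j$. For small $\varepsilon>0$, the point $z=p-\varepsilon y$ has $r(z)=\varepsilon\mu$. The function $\sum_j\mu_js_j$ is nonnegative on $\mathcal Q$ and equals $-\varepsilon\|\mu\|^2$ at $z$. Hence

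$$
H(M)\ge\frac{\|\mu\|}{\|\sum_j\mu_ja_j\|}.\tag{5}
$$

The unit normals of a simplex satisfy a relation $\sum_{j=0}^nw_ja_j=0$ with all $w_j>0$. Rescale and relabel so that $w_0=\min_jw_j=1$. Apply (5) at the vertex opposite facet $0$, with $\mu_j=w_j$ for $j\ge1$. The numerator is at least $\sqrt n$, and the denominator is $\|a_0\|=1$. ∎

The improvement from $n$ to $\sqrt n$ cannot be obtained by a better analysis of John's position.

**Proposition 1.** *For $n\ge4$, there is a polytope whose largest inscribed ellipsoid is the unit ball and whose facet inequalities satisfy $H(I_n)\ge(n-1)/\sqrt8$.*

*Proof.* Let $\Delta\subset\mathbb R^{n-1}$ be a centered regular simplex of inradius $1$, and let $(n-1)e$ be a vertex, where $\|e\|=1$. By John's criterion, the unit ball is the largest ellipsoid in $\Delta\times[-1,1]$. Put $\eta=2/(n-1)$, and add the two constraints

$$
1-\eta\langle e,z'\rangle\pm\sqrt{1-\eta^2}\,z_n\ge0,\qquad z=(z',z_n).
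$$

Both hold on the unit ball, so it remains the largest inscribed ellipsoid. They are the only constraints active at $(e/\eta,0)$. Taking $\mu=(1,1)$ in (5) gives $H\ge\sqrt2/(2\eta)$. ∎

## IV. Convergence Analysis Under the Optimal Preconditioner

**Theorem 2 (Attainable Rates).** *Use the preconditioner of Lemma 2, uniformly random samples of size $\gamma\in[m]$, and a constant $\lambda\in(0,2)$. Then, for every $z_0$,*

$$
\mathbb E\,D(z_t)^2\le\Big(1-\frac{\lambda(2-\lambda)}{\tau}\Big)^tD(z_0)^2,
$$

*where*

*(a) $\tau=mn/\gamma$ if $\mathcal S_i=\mathcal Q_{T_i}$, which for $\gamma=1$ is RKA;*

*(b) $\tau=mn/\gamma+n(n-1)$ for SKM, which projects onto the sampled half-space with the largest $r_j$.*

*Proof.* By (2), it suffices to show $\mathbb E\|v\|^2\ge D(z)^2/\tau$ for a step $v$ from a fixed $z\notin\mathcal Q$. Take $\mu$ from Lemma 2, with support $I$. Put $\omega=\gamma/m$. Two given rows are both sampled with probability $\omega_2\le\omega^2$.

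(a) Let $u_T=\sum_{j\in T}\mu_ja_j$. The usual second-moment identity for uniform samples (see [16]) and (4) give

$$
\mathbb E\|u_T\|^2=\omega_2+(\omega-\omega_2)\|\mu\|^2\le\omega n.
$$

Since $z+v\in\mathcal Q_T$, we have $-\sum_{j\in T}\mu_js_j(z)\le\|u_T\|\,\|v\|$. Taking expectations and applying Cauchy–Schwarz yields

$$
\omega D(z)\le\big(\omega n\,\mathbb E\|v\|^2\big)^{1/2},
$$

which is the claim.

(b) By (4), $\sum_{j\in I}r_j^2\ge D(z)^2/n$. Also $\mathbb E\big[|T\cap I|\,\big|\,j\in T\big]\le1+(n-1)\omega$ for $j\in I$. A maximum is at least an average, so Jensen's inequality gives

$$
\mathbb E\|v\|^2=\mathbb E\max_{j\in T}r_j^2
\ge\sum_{j\in I}r_j^2\,\omega\,\mathbb E\Big[\frac1{|T\cap I|}\,\Big|\,j\in T\Big]
\ge\frac{\omega\,D(z)^2}{n\,(1+(n-1)\omega)}.\qquad∎
$$

## V. Lower Bounds for Every Preconditioner

A hard example must defeat the preconditioner and the sampling law together. A preconditioner can widen any one narrow corner of $\mathcal P$, and a sampling law can favor the few constraints that remain difficult. Both constructions below therefore have many difficult faces, built from disjoint sets of constraints.

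### A. A Pencil of Simplices

Let $k=\lfloor n/2\rfloor$. Let $x'$ and $x''$ be the first and second groups of $k$ coordinates of $x$, and let $\Delta\subset\mathbb R^k$ be a simplex with the origin in its interior. The first example is essentially

$$
\{x\mid\cos\phi_l\;x'+\sin\phi_l\;x''\in\Delta\ \text{ for all }l\in[q]\},\tag{6}
$$

with $q\approx2m/n$ distinct angles $\phi_l\in[0,1]$.

**Theorem 3 (Lower Bound for Sampled Projection Methods).** *Let $n\ge2$ and $m\ge3n$. There is a system (1), defining a polytope with nonempty interior, with the following property. For every preconditioner and every negatively correlated sampling law with budget $1\le\gamma\le m/4$, there is a point $z_0\notin\mathcal Q$ from which every sampled projection method with $\lambda_i\le\bar\lambda<2$ satisfies*

$$
\mathbb E\,D(z_t)\ge\left(1-9\sqrt{\frac{\bar\lambda}{2-\bar\lambda}\cdot\frac{\gamma t}{mn}}\right)D(z_0)\qquad\text{for all }t\ge0.
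$$

Appendix C contains the proof.

Define the *halving time* of a system as the least $t$ for which some method achieves $\mathbb E D(z_t)\le D(z_0)/2$ from every $z_0$. Here we allow all sampled projection methods with budget $\gamma$, negatively correlated sampling and $\lambda_i\le1$. Theorems 2 and 3 give the following.

**Corollary 1.** *Let $n\ge2$ and $m\ge3n$, and let $\gamma\le m/4$ be a positive integer. The largest halving time among feasible $m\times n$ systems lies between*

$$
\frac{mn}{324\,\gamma}\qquad\text{and}\qquad\Big\lceil\frac{mn\log4}{\gamma}\Big\rceil.
$$

*If also $\gamma\le m/n$, the same bounds hold for single-row methods, with the upper bound doubled.*

### B. Slow Convergence at Every Iteration

Theorem 3 concerns the first halving, measured in the preconditioned norm. For single-row methods, the next theorem removes both restrictions and allows arbitrary correlations within a sample.

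**Theorem 4 (Persistent Lower Bound).** *Let $n\ge4$ and $m\ge130n$. There is a system (1), defining a polytope with nonempty interior, with the following property. For every preconditioner and every sampling law with budget $\gamma$, there is a point $z_0\notin\mathcal Q$ from which every single-row method with $\lambda_i\le1$ satisfies*

$$
\mathbb E\,D(z_t)\ge\left(\Big(1-\frac{4000\,\gamma}{mn}\Big)^+\right)^tD(z_0)\qquad\text{for all }t\ge1.
$$

Appendix D contains the proof. By equivalence of norms, the same exponential factor bounds the expected Euclidean distance from $x_t=Mz_t$ to $\mathcal P$ from below, up to a constant depending on $M$.

### C. Consequences for One-Bit Sensing

Both polytopes contain the origin in their interior, so their rows can be scaled to make $b=-\mathbf 1$. Each is then the one-bit polyhedron of the zero signal, with sampling matrix $-C$ and all thresholds equal to $1$.

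Since the theorems hold for every $M$, we may also change variables so that $C$ has orthonormal columns. Its scaled condition number is then the optimal value $\sqrt n$ of [1, Theorem 1].

Theorem 4 applies to QR preconditioning and to every realization of a sketched preconditioner. Once $m/\gamma$ exceeds an absolute constant, it contradicts the factors $1-1/n$ and $1-1/(3n)$ in [1, Secs. II-D and II-E]. For fixed $\gamma$, the best worst-case exponent is smaller than these by a factor of order $m$.

## VI. Discussion

For consistent equations of full column rank, preconditioning lets RKA halve the error with $O(n)$ row accesses, regardless of $m$. For inequalities, the corresponding worst-case number is $\Theta(mn)$. Within the range of Corollary 1, neither larger samples nor unequal sampling weights change this order.

The preconditioner (3) determines the limit, but we do not propose it as a fast solver. Computing it already produces a point of the polytope.

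Several cases lie outside our lower bounds:

- They do not cover momentum, relaxation parameters tending to $2$, or preconditioners and sampling laws that adapt during the run.
- Theorem 3 does not cover blocks chosen to keep related rows together.
- For single-row methods with $\gamma>m/n$, our upper bound levels off at the classical order $n^2$, and we make no optimality claim there.

Finally, our bounds concern the distance to the polyhedron, and our examples use designed thresholds. They do not determine the rate for independent uniform dithers, and they do not conflict with the experiments in [1]. They show that a faster guarantee for such dithers must use their randomness, because no condition on singular values can provide it.

## Appendix A: Proof of Lemma 1

Put $\ell_j(x)=\langle c_j,x\rangle-b_j$. Since $\mathcal P$ is bounded, Stiemke's lemma gives weights $w_j>0$ with $\sum_jw_jc_j=0$. The function $\sum_jw_j\ell_j$ is then constant, and it is positive at an interior point. Rescale so that $\sum_jw_j\ell_j\equiv1$. By Farkas' lemma, every affine function that is nonnegative on $\mathcal P$ is a nonnegative combination of the $\ell_j$.

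*Existence.* A positive semidefinite $Y$ satisfying the constraints of (3) obeys

$$
1=Y_{00}=\sum_{j,k}w_jw_k\,g_j^\top Yg_k\ge w_j^2\,g_j^\top Yg_j\qquad\text{for each }j.
$$

The $g_j$ span $\mathbb R^{n+1}$, so these matrices form a compact set. This set contains the second-moment matrix of $(1,x)$ for $x$ uniform on $\mathcal P$, which is positive definite. Hence a maximizer $Y$ exists.

*Optimality.* For $x\in\mathcal P$, the matrix $Y'=(1,x)(1,x)^\top$ satisfies the linear constraints of (3). Differentiating $\log\det((1-\theta)Y+\theta Y')$ at $\theta=0$ gives

$$
n+1\ge\operatorname{Tr}(Y^{-1}Y')=1+(x-\bar x)^\top\Sigma^{-1}(x-\bar x).
$$

Translations do not affect the lemma, so we use the coordinates $z=\Sigma^{-1/2}(x-\bar x)$. Then $\|z\|\le\sqrt n$ on $\mathcal Q$. The constraints of (3), extended to nonnegative combinations, say that

$$
f(0)g(0)+\langle\nabla f,\nabla g\rangle\ge0\quad\text{for all affine }f,g\text{ that are nonnegative on }\mathcal Q.\tag{7}
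$$

Write $s_j(z)=\beta_j+\langle a_j,z\rangle$. Applying (7) to $f=s_j$ and $g=\sqrt n-\langle a_j,z\rangle$ gives $\beta_j\ge1/\sqrt n$.

*The multipliers.* Let $\mu\succeq0$ be supported on constraints active at $p\in\mathcal Q$, and put $u=\sum_j\mu_ja_j$. Then $\sum_j\mu_j\beta_j=-\langle u,p\rangle$. By (7), every term of the double sum below is nonnegative. Keeping only its diagonal gives

$$
\Big(1+\frac1n\Big)\|\mu\|^2
\le\sum_{j,k}\mu_j\mu_k\big(\beta_j\beta_k+\langle a_j,a_k\rangle\big)
=\langle u,p\rangle^2+\|u\|^2\le(n+1)\|u\|^2.
$$

Thus $\|\mu\|^2\le n\|u\|^2$. ∎

## Appendix B: Proof of Lemma 2

For $\eta\ge0$, let $\mathcal P_\eta=\{x\mid Cx\succeq b-\eta\mathbf 1\}$. Call $I\subseteq[m]$ *$\eta$-tight* if all its constraints are active at a common point of $\mathcal P_\eta$.

For fixed $I$, the set of such $\eta$ is a projection of a polyhedron, and is therefore closed. There are finitely many sets $I$, so we can fix $\eta>0$ such that every $\eta$-tight set is $0$-tight.

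Choose a box whose interior contains a point of $\mathcal P$ and one witnessing point for each $\eta$-tight set. Its intersection with $\mathcal P_\eta$ is bounded and has nonempty interior. Let $M$ be the preconditioner that Lemma 1 gives for this intersection.

Fix $z\notin\mathcal Q$, and put $p=\Pi_{\mathcal Q}(z)$ and $u=(p-z)/D(z)$. The point $p$ minimizes $\langle u,\cdot\rangle$ over $\mathcal Q$. The dual constraints $\sum_j\mu_ja_j=u$, $\mu\succeq0$ are therefore feasible. They do not depend on $\eta$, so $\langle u,\cdot\rangle$ also attains a minimum over $M^{-1}\mathcal P_\eta$.

Take a basic optimal dual solution $\mu$ for this second program. Its support $I$ has at most $n$ elements, and it is $\eta$-tight by complementary slackness. Since the box contains a witness for $I$, Lemma 1 gives $\|\mu\|^2\le n$.

The set $I$ is also $0$-tight. Hence the affine function $\varphi=\sum_j\mu_js_j$ has minimum value $0$ on $\mathcal Q$. Its gradient is $u$, so this minimum is attained at $p$. Consequently $\varphi(z)=\langle u,z-p\rangle=-D(z)$, which proves (4). ∎

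## Appendix C: Proof of Theorem 3

*Step 1: The polytope.* Let $k=\lfloor n/2\rfloor$ and $q=\lfloor(m-2)/(k+1)\rfloor$. The assumptions give $q\ge2$ and

$$
q(k+1)\ge m-2-k\ge m/2.
$$

Let $d_0,\dots,d_k$ be the vertices of $\Delta$. In (6), let constraint $(l,j)$ be the inequality for the angle $\phi_l$ and the facet opposite $d_j$. Define $x_{l,j}$ by $x'=\cos\phi_l\,d_j$ and $x''=\sin\phi_l\,d_j$, with last coordinate $0$ if $n$ is odd.

At $x_{l,j}$, the vector tested by the angle $\phi_{l'}$ is $\cos(\phi_l-\phi_{l'})\,d_j$. For $l'\ne l$, this lies in the interior of $\Delta$. Hence $x_{l,j}$ is feasible, and its active constraints are exactly the $(l,j')$ with $j'\ne j$.

At least two of the $m$ rows remain. Fill them with inequalities $\pm x_n\le R_0$, using both signs, with $R_0$ so large that they are strict at every $x_{l,j}$. The resulting set is bounded and contains the origin in its interior.

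*Step 2: The starting point.* Fix the preconditioner and the sampling law. Choose $l$ such that the probabilities $\omega_j=\Pr((l,j)\in T)$ sum to at most $\gamma/q$. Their average satisfies

$$
\bar\omega\le2\gamma/m\le1/2.
$$

Let $V$ be the $k$-dimensional span of the normals $a_{l,0},\dots,a_{l,k}$, and put $y_j=\Pi_V(M^{-1}x_{l,j})$. Within $V$, the constraints of group $l$ define the simplex with vertices $y_0,\dots,y_k$. This simplex contains $\Pi_V\mathcal Q$. Define

$$
W=\sum_j(1-\omega_j)=(k+1)(1-\bar\omega),\qquad\bar y=\frac1W\sum_j(1-\omega_j)\,y_j.
$$

Relabel so that $y_0$ is a vertex farthest from $\bar y$, and put

$$
R=\|\bar y-y_0\|>0,\qquad u=\frac{\bar y-y_0}{R},\qquad p=M^{-1}x_{l,0}.
$$

For each $j$, we have $\langle u,y_j-y_0\rangle=R+\langle u,y_j-\bar y\rangle\ge0$. Thus $p$ minimizes $\langle u,\cdot\rangle$ over $\mathcal Q$. For $z_0=p-\varepsilon u$, it follows that

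$$
D(z_0)=\varepsilon,\qquad D(z)\ge\varepsilon-\langle u,z-z_0\rangle\quad\text{for all }z.\tag{8}
$$

*Step 3: A direction that the sample does not see.* For a sample $T$, put

$$
e_T=\frac1{RW}\sum_{j:\,(l,j)\notin T}(y_j-y_0).
$$

Then $\mathbb E\,e_T=u$.

Suppose that a sampled constraint is active at $p$. It has the form $(l,j')$ with $j'\ne0$, and its slack vanishes at $y_0$ and at every $y_j$ in the sum. Its normal is therefore orthogonal to $e_T$. All other sampled constraints are strict at $p$. Since there are finitely many samples, some $\delta>0$ satisfies

$$
p-\delta e_T\in\mathcal Q_T\quad\text{for every }T.\tag{9}
$$

Let $\Gamma$ be the covariance matrix of the indicators of the events $(l,j)\in T$. Its off-diagonal entries are nonpositive, and $\mathbf 1^\top\Gamma\mathbf 1\ge0$. Hence

$$
\sum_{j,j'}|\Gamma_{jj'}|\le2\sum_j\omega_j(1-\omega_j)\le2(k+1)\,\bar\omega(1-\bar\omega).
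$$

Using $\|y_j-y_0\|\le2R$ and $k+1\ge n/2$, we obtain

$$
\mathbb E\|u-e_T\|^2\le\frac4{W^2}\sum_{j,j'}|\Gamma_{jj'}|\le\frac{8\bar\omega}{(k+1)(1-\bar\omega)}\le\frac{64\gamma}{mn}.\tag{10}
$$

*Step 4: The trajectory.* Take $\varepsilon=\delta\sqrt{\gamma/(mn)}$ and put $\Lambda=\bar\lambda/(2-\bar\lambda)$. Applying (2) with $y=p$ gives

$$
\|z_i-p\|\le\varepsilon,\qquad\sum_i\lambda_i^2\|v_i\|^2\le\Lambda\varepsilon^2.\tag{11}
$$

Applying (2) with the point in (9) gives

$$
0\le\langle v_i,\,p-\delta e_{T_i}-z_i\rangle\le\varepsilon\|v_i\|-\delta\langle v_i,e_{T_i}\rangle.
$$

Therefore

$$
\langle u,v_i\rangle\le\|v_i\|\big(\|u-e_{T_i}\|+\varepsilon/\delta\big).
$$

By (10), the factor in parentheses has root mean square at most $9\sqrt{\gamma/(mn)}$. Multiply by $\lambda_i$, sum over $i<t$, and apply Cauchy–Schwarz with (11). This yields

$$
\mathbb E\langle u,z_t-z_0\rangle\le9\varepsilon\sqrt{\frac{\Lambda\gamma t}{mn}}.
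$$

Together with (8), this proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Let $k=\lfloor n/2\rfloor$, $q=\lfloor(m-2)/(2k)\rfloor$ and $N=kq$. The assumptions give $k\ge2$, $q\ge128$, $N\ge m/4$ and $k\ge2n/5$. In particular, $Nk\ge mn/10$.

Split $\mathbb R^{2k}$ into $k$ coordinate planes, and take $q$ equally spaced unit vectors in each. Denote all these vectors by $p_1,\dots,p_N$. They satisfy

$$
\sum_\nu p_\nu p_\nu^\top=\frac q2\,I_{2k}.\tag{12}
$$

*Step 1: Transverse vectors.* We claim that there are vectors $h_\nu\in\mathbb R^{2k}$, equal to $0$ on the plane of $p_\nu$ and to $\pm1$ elsewhere, such that

$$
\sum_\nu|\langle h_\nu,x\rangle|\ge\frac N{10}\|x\|\quad\text{for all }x\in\mathbb R^{2k}.\tag{13}
$$

This is a version of the classical random embedding of $\ell_2$ into $\ell_1$ [17]. Choose all signs independently and uniformly.

Let $\|x\|=1$, and let $x_{(\nu)}$ be its component in the plane of $p_\nu$. Khintchine's inequality with the sharp constant [18] gives

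$$
\mathbb E|\langle h_\nu,x\rangle|\ge\frac{\|x-x_{(\nu)}\|}{\sqrt2}\ge\frac{1-\|x_{(\nu)}\|^2}{\sqrt2}.
$$

The average of the right side over $\nu$ is $(1-1/k)/\sqrt2\ge1/\sqrt8$.

Let $\xi_\nu$ be further independent signs. Symmetrization and the contraction principle for one-sided suprema [19, Ch. 4] give

$$
\mathbb E\sup_{\|x\|=1}\frac1N\sum_\nu\Big(\mathbb E|\langle h_\nu,x\rangle|-|\langle h_\nu,x\rangle|\Big)
\le\frac2N\,\mathbb E\Big\|\sum_\nu\xi_\nu h_\nu\Big\|\le\sqrt{\frac8q}\le\frac14.
$$

Since $1/\sqrt8-1/4>1/10$, some choice of signs satisfies (13).

*Step 2: The polytope.* If $n$ is odd, append a zero coordinate to all these vectors. Impose the $2N$ constraints

$$
\langle p_\nu\pm\tfrac12h_\nu,\,x\rangle\le1,\qquad\nu\in[N],
$$

and fill the remaining rows with $\pm x_n\le2$, using both signs. Averaging pair $\nu$ gives $\langle p_\nu,x\rangle\le1$, so the set is bounded. The origin is an interior point.

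Both constraints of pair $\nu$ are active at $p_\nu$. At another point $p_{\nu'}$ in the same plane, their left sides equal $\langle p_\nu,p_{\nu'}\rangle<1$. At a point $p_{\nu'}$ in a different plane, their left sides are at most $1/\sqrt2$. Thus each $p_\nu$ is feasible, and only pair $\nu$ is active there.

*Step 3: Many pairs form narrow wedges.* Fix $M$, and let $B$ consist of its first $2k$ rows. Let $a_\nu^+$ and $a_\nu^-$ be the preconditioned unit normals of pair $\nu$. They are linearly independent. Put

$$
\sigma_\nu=1+\langle a_\nu^+,a_\nu^-\rangle=\tfrac12\|a_\nu^++a_\nu^-\|^2>0.
$$

The Dunkl–Williams inequality [20] states that nonzero Euclidean vectors satisfy

$$
\Big\|\frac{f}{\|f\|}-\frac{g}{\|g\|}\Big\|\le\frac{2\|f-g\|}{\|f\|+\|g\|}.
$$

Apply it to the vectors $B^\top(\tfrac12h_\nu\pm p_\nu)$, whose norms sum to at least $\|B^\top h_\nu\|$. This gives

$$
\sigma_\nu\le\frac{8\|B^\top p_\nu\|^2}{\|B^\top h_\nu\|^2}.
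$$

Applying (13) to each column of $B$, followed by Minkowski's inequality, gives $\sum_\nu\|B^\top h_\nu\|\ge(N/10)\|B\|_{\mathrm F}$. By (12), $\sum_\nu\|B^\top p_\nu\|^2=(q/2)\|B\|_{\mathrm F}^2$. Cauchy–Schwarz now yields

$$
\sum_\nu\frac1{\sigma_\nu}\ge\frac{\big(\sum_\nu\|B^\top h_\nu\|\big)^2}{8\sum_\nu\|B^\top p_\nu\|^2}\ge\frac{Nk}{400}\ge\frac{mn}{4000}.
$$

Let $\omega_\nu$ be the probability that $T$ contains a constraint of pair $\nu$. Since $\sum_\nu\omega_\nu\le\gamma$, some pair satisfies

$$
\omega_\nu\sigma_\nu\le\frac{4000\,\gamma}{mn}.\tag{14}
$$

Fix this pair and drop its index.

*Step 4: The trajectory.* Put $z^*=M^{-1}p$ and

$$
z_0=z^*-\varepsilon\,\frac{a^++a^-}{\|a^++a^-\|}.
$$

Choose $\varepsilon>0$ so small that all other constraints hold on the closed ball of radius $\varepsilon$ about $z^*$. By (2), the iterates stay in this ball. Only the chosen pair can therefore move them.

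Let $\rho_\pm(z)=-\langle a^\pm,z-z^*\rangle$ be the two signed violations. Both are positive at $z_0$, and

$$
D(z)\ge\frac{\rho_+(z)+\rho_-(z)}{\|a^++a^-\|},
$$

with both sides equal to $\varepsilon$ at $z_0$.

Suppose that $\sigma\le1$ and $\rho_\pm\ge0$. A step onto the first half-space, with parameter $\lambda\le1$, replaces $(\rho_+,\rho_-)$ by

$$
\big((1-\lambda)\rho_+,\ \ \rho_-+\lambda(1-\sigma)\rho_+\big).
$$

Both entries remain nonnegative, and their sum is multiplied by a factor of at least $1-\sigma$. The same holds for the second half-space.

Let $J_t$ count the first $t$ samples that meet the pair. For $\sigma\le1$, we have shown that

$$
D(z_t)\ge\varepsilon\,\big(1-\min\{\sigma,1\}\big)^{J_t},
$$

with the convention $0^0=1$. This also holds for $\sigma>1$, because $z_t=z_0$ when $J_t=0$. The variable $J_t$ is binomial with parameters $t$ and $\omega$, so

$$
\mathbb E\,D(z_t)\ge\varepsilon\,\big(1-\omega\min\{\sigma,1\}\big)^t.
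$$

The theorem follows from (14). ∎

## References

[1] A. Eamaz, F. Yeganegi, D. Needell and M. Soltanalian, "Harnessing the power of sample abundance: Theoretical guarantees and algorithms for accelerated one-bit sensing," arXiv:2308.00695, 2023.

[2] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[3] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: Convergence rates and conditioning," *Math. Oper. Res.*, vol. 35, 2010.

[4] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[5] J. A. De Loera, J. Haddock and D. Needell, "A sampling Kaczmarz–Motzkin algorithm for linear feasibility," *SIAM J. Sci. Comput.*, vol. 39, 2017.

[6] J. Peña, J. Vera and L. Zuluaga, "New characterizations of Hoffman constants for systems of linear constraints," arXiv:1905.02894.

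[7] J.-L. Goffin, "On the non-polynomiality of the relaxation method for systems of linear inequalities," *Math. Program.*, vol. 22, 1982.

[8] J.-L. Goffin, "Variable metric relaxation methods, part II: The ellipsoid method," *Math. Program.*, vol. 30, 1984.

[9] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[10] M. Epelman and R. M. Freund, "A new condition measure, preconditioners, and relations between different measures of conditioning for conic linear systems," *SIAM J. Optim.*, vol. 12, 2002.

[11] J. Peña, V. Roshchina and N. Soheili, "Some preconditioners for systems of linear inequalities," arXiv:1306.5287.

[12] D. Dadush, L. A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820.

[13] A. Mittal and G. A. Hanasusanto, "Finding minimum volume circumscribing ellipsoids using generalized copositive programming," arXiv:1807.07507.

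[14] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[15] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[16] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, vol. 156, 2016.

[17] T. Figiel, J. Lindenstrauss and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[18] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] C. F. Dunkl and K. S. Williams, "A simple norm inequality," *Amer. Math. Monthly*, vol. 71, 1964.
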